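# Infinite Horizon Optimization Problems as Global Optimization Problems without Spurious Local Optima

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider infinite horizon problems with binary decisions whose discounted cost in period $n$ is bounded in absolute value by $B\beta^n$. We study transformations that keep the optimal value and produce uniformly $\alpha$-Hölder objectives on $[0,1]^m$, $0<\alpha\le1$, in which every local minimum is global. Such an objective can be made evaluable to accuracy $\epsilon$ from $O(\log(1/\epsilon))$ period costs if and only if $m\ge2$ and $\beta^m\le4^{-\alpha}$. For every $m\ge2$ we find the least number of period costs per evaluation up to a constant factor. Applied to black-box Lipschitz functions on $[0,1]^d$, the method shows that $2d$ variables are necessary and sufficient for a Lipschitz reformulation of this kind with logarithmic evaluation cost.

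**Key Words and Phrases** global optimization, infinite horizon optimization, Hölder continuous functions, spurious local optima

## 1 Introduction

Our aim is to decide when an infinite horizon optimization problem can be turned, without first being solved, into a global optimization problem all of whose local optima are global.

Kiatsupaibul and Smith [5] transformed discounted infinite horizon problems into the minimization of a Hölder function on $[0,1]$ (see also [6]). They obtained a Lipschitz function on $[0,1]^m$ when the discount factor satisfies $\beta^m\le1/3$. Their Example 1 shows that the transformed objective may have infinitely many strict local optima.

We ask whether a better transformation would avoid spurious local optima. If evaluations are to remain cheap, the answer is no on an interval. In dimension $m\ge2$, with a Lipschitz objective, the answer is yes precisely when $\beta^m\le1/4$.

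Throughout, $\|\cdot\|$ is the maximum norm. Constants, including those written $C$, may depend on the fixed parameters of a transformation but not on the problem transformed. Asymptotic statements refer to $\epsilon\to0$.

## 2 Mathematical Model

Let $Z=\{0,1\}^{\mathbb N}$ be the space of strategies. Write $s|n$ for the word formed by the first $n$ decisions of $s$, and $|w|$ for the length of a word $w$. Fix $0<\beta<1$ and $B>0$. A *problem* is a table of real *entries* $a(w)$, one for each nonempty binary word, with

$$|a(w)|\le B\beta^{|w|}.$$

The entry $a(s|n)$ is the discounted cost of $s$ in period $n$. In [5], $\beta=(1+\gamma)/(1+r)$, where $\gamma$ is the growth rate of costs and $r$ is the discount rate. Put

$$c(w)=\sum_{n=1}^{|w|}a(w|n),\qquad c(s)=\sum_{n=1}^\infty a(s|n).$$

We choose the unit of cost so that $B=(1-\beta)/\beta$. Then

$$|c(s)-c(s|n)|\le\beta^n,\qquad n\ge0. \tag{1}$$

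**Program 1**
$$\min c(s)\qquad\text{s.t. } s\in Z.$$

The minimum is attained by compactness, and we denote it by $c_*$.

A known nonempty closed feasible set $S\subseteq Z$ requires no separate treatment. Read $s$ from left to right, and reverse each decision that, after the earlier corrections, has no feasible continuation. This maps $Z$ onto $S$ without looking ahead, and so turns a problem on $S$ into one on $Z$.

**Program 2**
$$\min f(y)\qquad\text{s.t. } y\in[0,1]^m.$$

**Definition 1** *Let $m\ge1$ and $0<\alpha\le1$. A transformation of type $(m,\alpha)$ with evaluation cost $q$ assigns to every problem a function $f:[0,1]^m\to\mathbb R$ so that:*

1. *$\min f=c_*$;*
2. *$|f(y)-f(z)|\le M\|y-z\|^\alpha$, with one constant $M$ for all problems;*
3. *a single procedure, given $y$ and $\epsilon$, reads at most $q(\epsilon)$ entries and returns $f(y)$ within $\epsilon$.*

*The procedure may be adaptive and randomized, and may fail with probability at most $1/3$. The transformation is* exact *if, for every problem, every local minimizer of $f$, strict or not, is a global minimizer.*

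Only the entries read are counted, not arithmetic. Some limit on $q$ is needed for the question to have content. The constant function $f\equiv c_*$ is exact, but evaluating it means solving Program 1 to accuracy $\epsilon$. By (1), enumeration does this with $O(\epsilon^{-D})$ entries, where

$$D=\frac{\log2}{\log(1/\beta)}.$$

At the other extreme, the linear interpolation of [5] has $q(\epsilon)=O(\log(1/\epsilon))$ and is not exact. The exponent governing exact transformations will turn out to be

$$\theta=\max\Big\{0,\;D-\frac m{2\alpha}\Big\}.$$

Functions whose local minima are global were studied by Zang and Avriel [15] and Josz et al. [3]. A continuous surjective change of variables cannot produce them, because preimages of local minimizers are local minimizers (Levin, Kileel and Boumal [7]). Randomized policies do produce them for finite Markov decision problems with a fully supported initial distribution [1, 2]. That takes a variable for every state, and Program 1 has infinitely many states.

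The closest general construction is that of Sohl-Dickstein and Kawaguchi [12], which builds on [4, 8]. It adds only two variables, but it needs the optimal value in advance, and it moves the bad minima to infinity. In Definition 1 the optimal value is unknown and the domain is compact. We know of no earlier determination of the dimension required in this setting.

## 3 Limits on Exact Transformations

We begin with the lower bounds. Fix a transformation and an accuracy $\epsilon$, and put $R=6q(\epsilon)$. Choose some disjoint groups of entries, called *sites*. For a problem $P$ with objective $f_P$, let $Q_P(y)$ be the set of sites that the procedure reads at $y$ with probability at least $1/6$. Then $|Q_P(y)|\le R$.

**Lemma 1** *If $P'$ differs from $P$ only on one or two sites, none of them in $Q_P(y)$, then $|f_P(y)-f_{P'}(y)|\le2\epsilon$.*

**Proof.** Run the procedure on both problems with the same random choices. The runs differ with probability less than $1/3$, and each fails with probability at most $1/3$. With positive probability they therefore return the same number and both succeed. ■

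**Theorem 1** *Every exact transformation of type $(m,\alpha)$ has*
$$q(\epsilon)=\Omega\big(\epsilon^{-\theta}+\log(1/\epsilon)\big).$$
*If $m=1$, then $q(\epsilon)=\Omega\big((\epsilon\log(1/\epsilon))^{-D}\big)$.*

**Proof.** *The logarithmic term.* Let site $n$ consist of all entries with $|w|=n$. Take the problem $a(w)=-B\beta^{|w|}$ and a minimizer $y$ of its objective. Reversing the sign on site $n$ raises the optimal value by $2B\beta^n$, so it raises $f(y)$ by at least that much. By Lemma 1, $R\ge\#\{n\ge1:B\beta^n>\epsilon\}$.

In the rest of the proof, the sites are the $N=2^n$ individual words of some length $n$. A *well of depth $h$* at site $u$ means $a(u)=-h$. All entries other than wells are zero, so $-c_*$ is the greatest depth. Depths up to $H$ are admissible if $H\le B\beta^n$, and taking $n$ maximal gives $N=\Omega(H^{-D})$.

*The power term.* Let $H=16\epsilon$. We use three kinds of problem:

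- Problem $0$ has no well.
- Problem $u$ has a well of depth $8\epsilon$ at $u$.
- Problem $uv$ has that well and another of depth $16\epsilon$ at $v\ne u$.

Divide $[0,1]^m$ into $J=O(\epsilon^{-m/\alpha})$ equal closed cubical cells, on each of which every objective varies by at most $\epsilon$. For a cell $X$, let $f(X)$ and $Q(X)$ refer to its center.

For each $u$, choose a cell $X_u$ containing a minimizer of $f_u$. Take any $v\ne u$ outside $Q_0(X_u)\cup Q_u(X_u)$. There are at least $N(N-1-2R)$ such pairs $(u,v)$. Lemma 1 gives $f_{uv}(X_u)\le-5\epsilon$.

Let $W$ be the component of the relatively open set $\{f_{uv}<-3\epsilon\}$ that contains the center of $X_u$. A minimizer of $f_{uv}$ over $\overline W$ lies in $W$, so it is a local minimizer on the cube. By exactness its value is $-16\epsilon$.

Call a cell $X$ *marked* if $v\in Q_0(X)\cup Q_u(X)$. The cell $X_u$ is unmarked. A cell containing the minimizer just found has $f_{uv}(X)\le-15\epsilon<f_u(X)-2\epsilon$, so it is marked by Lemma 1. Since $W$ is connected, among the cells meeting $W$ some unmarked cell $X$ touches a marked cell $X'$.

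Now $f_{uv}(X)<-2\epsilon\le f_0(X)-2\epsilon$. By Lemma 1, $u$ or $v$ belongs to $Q_0(X)$. As $X$ is unmarked and $X'$ is marked,

$$u\in Q_0(X),\qquad v\in Q_0(X')\cup Q_u(X').$$

There are at most $3^mJ$ choices of $(X,X')$, then at most $R$ choices of $u$, and then at most $2R$ choices of $v$. Hence

$$N(N-1-2R)\le2\cdot3^mJR^2.$$

It follows that $R=\Omega(N/\sqrt J)=\Omega(\epsilon^{-D+m/(2\alpha)})$.

*The interval.* Let $m=1$ and $h=8\epsilon$. Let $k$ be the least positive integer with $M2^{-\alpha k}<6\epsilon$, and take $H=kh$. Since $k=O(\log(1/\epsilon))$, it suffices to prove $N\le k+4R$. Suppose otherwise.

For $0\le j\le k$ we construct a problem with wells of depths $h,2h,\dots,jh$ and objective $f_j$. We also construct an interval $I_j$ of length $2^{-j}$ containing a global minimizer $y_j$ of $f_j$. For $j\ge1$ we require

$$f_j\ge-(j-1)h-2\epsilon\quad\text{at both ends of }I_j. \tag{2}$$

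Start with $I_0=[0,1]$. Given stage $j<k$, choose an unused site that lies in none of the sets $Q$ at $y_j$, at the ends of $I_j$, or at its midpoint. Add a well of depth $(j+1)h$ there. By Lemma 1, $f_{j+1}\ge-jh-2\epsilon$ at the ends and at the midpoint.

The interval $I_j$ contains a global minimizer of $f_{j+1}$. This is clear for $j=0$. For $j\ge1$, Lemma 1 and (2) give $f_{j+1}(y_j)\le-jh+2\epsilon$, while $f_{j+1}\ge-jh+4\epsilon$ at the ends. So the minimum over $I_j$ is interior, and it is global by exactness. Let $I_{j+1}$ be a half of $I_j$ containing this minimizer.

At stage $k$, (2) shows that $f_k$ varies by at least $6\epsilon$ on $I_k$. This contradicts the choice of $k$. ■

## 4 Exact Transformation from Infinite Horizon Optimization Problems to Global Optimization Problems

Let $m\ge2$. We work on $K=[-2,1]^m$ and shrink it to $[0,1]^m$ at the end.

The starting point is that $\min\{g(y_1),g(y_2)\}$ has connected sublevel sets on a square, because every row meets every column. Rows and columns play the same part in Maekawa's grid quorums [9], and the square root in Theorem 1 parallels the load bound of Naor and Wool [11]. Connecting sublevel sets through spare variables is also familiar from neural networks [13].

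That function still has spurious local minima along its flat rows. We first construct rows and columns in every dimension. We then tilt them toward better strategies, and finally extend the resulting costs to $K$.

Let $\lambda\ge4$, and put $\delta_k=\lambda^{-k}$ and $\epsilon_k=\delta_k^\alpha$. Cut a sequence $\sigma\in Z$ into blocks of $m$ bits. In block $k$, read the first two bits as a digit $u_k(\sigma)\in\{0,1,2,3\}$ and the others as a vector $v_k(\sigma)\in\{0,1\}^{m-2}$. Let $\chi_k(\tau)$ be $0$ for $\tau\le-\delta_{k-1}$, be $1$ for $\tau\ge-\delta_k$, and be linear in between. Define

$$U(\sigma)=\sum_{k\ge1}u_k(\sigma)\delta_k,\qquad V(\sigma,\tau)=\sum_{k\ge1}\chi_k(\tau)v_k(\sigma)\delta_k,\qquad V(\sigma)=V(\sigma,0).$$

The *row* and the *column* of $\sigma$ consist of the following points of $K$, for $b\in Z$ and $\tau\in[-2,1]$:

$$\Phi_1(\sigma,b,\tau)=\big(U(\sigma),\ \tau,\ 2V(\sigma)+V(b,\tau)\big),$$
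$$\Phi_2(\sigma,b,\tau)=\big(\tau,\ U(\sigma),\ V(\sigma)+2V(b,\tau)\big).$$

When $m=2$, the third component is absent.

**Lemma 2**

1. *$\Phi_i$ is 1-Lipschitz in $\tau$, and it does not depend on $b$ when $\tau\le-1$.*
2. *$\Phi_1(\sigma,\sigma',U(\sigma'))=\Phi_2(\sigma',\sigma,U(\sigma))$ for all $\sigma,\sigma'$.*
3. *Changing $\sigma$ after its first $k$ blocks moves $\Phi_i$ by at most $\delta_k$.*
4. *Given $y\in K$ and $k\ge1$, the sequences $\sigma$ whose row or column has a point within $\delta_k$ of $y$ have at most $12^{m-1}$ different prefixes $\sigma|mk$.*

**Proof.** The functions $\chi_k$ increase on nonoverlapping intervals, so $V(b,\cdot)$ has Lipschitz constant at most $1/(\lambda-1)\le1/3$. It vanishes for $\tau\le-1$ and equals $V(b)$ for $\tau\ge0$. This gives parts 1 and 2. Part 3 follows from $3\sum_{l>k}\delta_l\le\delta_k$.

For part 4, consider rows. By part 1 we may replace $\tau$ by $y_2$, at the price of increasing the distance to $2\delta_k$. At most one index $j$, determined by $y$, has $0<\chi_j(y_2)<1$. If there is one, fix $v_j(b)$ in one of $2^{m-2}$ ways and subtract its term.

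Each coordinate other than the second is now a base-$\lambda$ expansion with digits in $\{0,1,2,3\}$, and its value is known within $2\delta_k$. The sum of its first $k$ terms therefore lies in a known interval of length $5\delta_k$. Two such sums whose digits first differ at place $l$ are at least

$$\delta_l-3(\delta_{l+1}+\dots+\delta_k)\ge\delta_k$$

apart. So each coordinate allows at most six strings of $k$ digits. These digits determine $\sigma|mk$, since a digit $2v+v'$ with $v,v'\in\{0,1\}$ determines both $v$ and $v'$. Rows thus give at most $2^{m-2}6^{m-1}$ prefixes, and the same count holds for columns. ■

To introduce the tilts, we make countably many copies of every row and column. A *lane* of *order* $n\ge0$ is a sequence

$$e=w'\,w\,1\,0^\infty,\qquad |w'|=|w|=n,$$

and $w$ is its *target*. The position of the last 1 determines $n$, and hence $w$. Let $e_0=10^\infty$. The free word $w'$ ensures that close to any lane there is another with any desired long target.

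We give each pair $(s,e)$ a *label* $\sigma(s,e)\in Z$, and we choose tilt sizes $\eta_n$, according to three cases.

**Case I: $m>2\alpha D$.** Choose $\lambda>4$ and an integer $L\ge2$ with $\alpha D\log_2\lambda\le m(1-1/L)$. The label has the bits of $e$ in places $L,2L,3L,\dots$ and the bits of $s$, in order, elsewhere. Put $\eta_n=\frac12\beta^n\lambda^{-3Ln}$.

**Case II: $m=2\alpha D$.** Put $\lambda=4$, $\sigma(s,e)=s$, and $\eta_n=\frac12\beta^n2^{-2^n}$.

**Case III: $m<2\alpha D$.** Put $\lambda=4$, $\sigma(s,e)=s$, and $\eta_n=\frac12 2^{-n/\theta}$.

In every case $\eta_n\le\beta^n/2$. Let $n_k=\lceil k\alpha D\log_2\lambda\rceil$, which is the least $n\ge0$ with $\beta^n\le\epsilon_k$. In Cases I and II, the first $k$ blocks of the label determine $s|n_k$. In Case I they also contain $\lfloor mk/L\rfloor$ bits of $e$, and

$$\eta_n>\epsilon_k\quad\Longrightarrow\quad3n\le\lfloor mk/L\rfloor. \tag{3}$$

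A *position* is a tuple $p=(i,s,e,b,\tau)$, where $i\in\{1,2\}$, $s,b\in Z$, $e$ is a lane, and $\tau\in[-2,1]$. It is located at $\Phi(p)=\Phi_i(\sigma(s,e),b,\tau)$. Let $e$ have order $n$ and target $w$, and put $\sigma_e=\sigma(w0^\infty,e_0)$. Define

$$\ell(p)=\begin{cases}|\tau-U(\sigma_e)|&\text{if }b=\sigma_e,\\ \tau+U(\sigma_e)+4&\text{otherwise.}\end{cases}$$

Thus $0\le\ell(p)\le6$. It is the distance traveled by $\tau$ along the following *route*. If $b\ne\sigma_e$, first lower $\tau$ to $-2$ and there replace $b$ by $\sigma_e$, which changes neither $\Phi$ nor $\ell$. Then move $\tau$ to $U(\sigma_e)$.

Call $p$ *active* if $c(s|n)-c(w)\ge3\beta^n$. Define the cost of a position by

$$G(p)=c(s)-\xi(p),\qquad\xi(p)=\begin{cases}\eta_n\,(1-\ell(p)/12)&\text{if $p$ is active,}\\0&\text{otherwise.}\end{cases}$$

Positions in lane $e_0$ are never active, so there $G(p)=c(s)$. If $p$ is active, (1) gives

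$$c(s)-c(w0^\infty)\ge\beta^n\ge2\xi(p). \tag{4}$$

Hence every position satisfies

$$G(p)-c_*\ge\tfrac12\,(c(s)-c_*), \tag{5}$$

and $\min G=c_*$.

For $0<\rho\le1$, let $n(\rho)$ be the least $n$ such that $5\beta^n\le\rho$ and, in Case I, also $\delta_{\lfloor Ln/m\rfloor}\le\rho$. Put

$$\omega(\rho)=\rho\,\eta_{n(\rho)}/48.$$

Note that $0<\omega(\rho)\le\rho^2$.

**Lemma 3** *If $0<\rho\le1$ and $G(p)\ge c_*+\rho$, then some position $p'$ satisfies $\|\Phi(p')-\Phi(p)\|\le\rho$ and $G(p')\le G(p)-\omega(\rho)$.*

**Proof.** Write $p=(i,s,e,b,\tau)$ and $n=n(\rho)$, and let $s_*$ be an optimal strategy.

Suppose first that $\xi(p)\le\eta_n/4$. Form $p'$ by replacing $e$ with the lane $(e|n)(s_*|n)10^\infty$. In Case I the label is unchanged in its first $Ln$ places, so the location moves by at most $\rho$ by Lemma 2. In the other cases it does not move. Moreover,

$$c(s|n)-c(s_*|n)\ge\rho-2\beta^n\ge3\beta^n.$$

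So $p'$ is active and $\xi(p')\ge\eta_n/2$. The cost falls by at least $\eta_n/4\ge\omega(\rho)$.

Now suppose that $\xi(p)>\eta_n/4$. Then $p$ is active, and the order $n'$ of its lane satisfies $\eta_{n'}>\eta_n/4$. If $\ell(p)\ge\rho$, follow the route for a distance $\rho$. The location moves by at most $\rho$, and the cost falls by $\eta_{n'}\rho/12\ge\omega(\rho)$.

If $\ell(p)<\rho$, follow the route to its end. Put $\sigma=\sigma(s,e)$, and let $w$ be the target of $e$. By part 2 of Lemma 2, the location reached is also that of

$$p'=(3-i,\ w0^\infty,\ e_0,\ \sigma,\ U(\sigma)).$$

By (4), $G(p')=c(w0^\infty)\le G(p)-\xi(p)\le G(p)-\omega(\rho)$. ■

It remains to pass from positions to all of $K$. Like McShane [10], we take a lower envelope. His formula would call for accurate costs at distant positions, so we follow Whitney's principle [14] of using coarser data farther away.

For a position whose lane has order $n$ and target $w$, let

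$$G_k(p)=\begin{cases}c(s|n_k)-\xi(p)&\text{if }\eta_n>\epsilon_k,\\c(s|n_k)&\text{otherwise.}\end{cases}$$

Then $|G_k-G|\le2\epsilon_k$ and $G_0=0$. If $\eta_n>\epsilon_k$, then $n<n_k$. Hence $G_k(p)$ depends only on the entries along $s|n_k$ and, when $\eta_n>\epsilon_k$, those along $w$.

Fix $A\ge4$ and define

$$\varphi_{k,p}(t)=G_k(p)+A\epsilon_k\Big(1+\frac{4\lambda t^2}{\delta_k^2}\Big),\qquad f(y)=\inf_{k\ge0,\ p}\varphi_{k,p}\big(\|y-\Phi(p)\|\big). \tag{6}$$

Call a pair $(k,p)$ *near* $y$ if $k=0$ or $\|y-\Phi(p)\|\le\delta_k$. If $(k,p)$ is near $y$, then so is $(j,p)$ for every $j<k$.

**Lemma 4** *The infimum in (6) may be restricted to pairs near $y$. Furthermore,*

$$\varphi_{k,p}(t)\ge G(p)+\tfrac A2t^\alpha\qquad(t\ge0), \tag{7}$$
$$\varphi_{k,p}(t)\le G(p)+C\epsilon_k\qquad(0\le t\le4\delta_k). \tag{8}$$

**Proof.** Both inequalities follow from $|G_k-G|\le2\epsilon_k$. For (7) we also use $A-2\ge A/2$ and $1+(t/\delta_k)^2\ge(t/\delta_k)^\alpha$. If $k\ge1$ and $t>\delta_k$, then

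$$\varphi_{k,p}(t)-\varphi_{k-1,p}(t)\ge-(4+A)\epsilon_{k-1}+4\lambda A\epsilon_k(1-\lambda^{\alpha-2})\ge(2A-4)\epsilon_{k-1}>0.$$

So a pair that is not near $y$ is improved by lowering $k$. ■

**Theorem 2** *For $m\ge2$ and $0<\alpha\le1$, (6) defines an exact transformation of type $(m,\alpha)$ with*
$$q(\epsilon)=O\big(\epsilon^{-\theta}+\log(1/\epsilon)\big).$$
*The procedure is deterministic, and the list of entries it reads depends only on $y$ and $\epsilon$. From the same entries it can name a strategy $s$ with*
$$c(s)-c_*\le2\,(f(y)-c_*)+\epsilon. \tag{9}$$

**Proof.** *Optimal value.* By (5) and (7), $f\ge c_*$. Letting $k\to\infty$ in (8) gives

$$f(\Phi(p))\le G(p). \tag{10}$$

Hence $\min f=c_*$.

*Hölder condition.* Let $\rho=\|y-z\|\in(0,3]$. Take $(k,p)$ near $y$, and let $t=\|y-\Phi(p)\|$, so that $t\le3\delta_k$. If $\rho\le3\delta_k$, then

$$f(z)\le\varphi_{k,p}(t+\rho)\le\varphi_{k,p}(t)+C\epsilon_k\rho/\delta_k\le\varphi_{k,p}(t)+3C\rho^\alpha.$$

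Otherwise choose $j<k$ with $3\delta_{j+1}<\rho\le3\delta_j$. Then $\|z-\Phi(p)\|\le4\delta_j$, and (7) and (8) give

$$f(z)\le G(p)+C\epsilon_j\le\varphi_{k,p}(t)+C\lambda\rho^\alpha.$$

Take the infimum over pairs near $y$, and then exchange $y$ and $z$.

*Exactness.* We show that if $0<\rho\le1$ and $f(y)\ge c_*+\rho$, then some $z\in K$ satisfies

$$\|z-y\|\le\rho,\qquad f(z)\le f(y)-\tfrac12\,\omega(\rho/2). \tag{11}$$

Write $\omega=\omega(\rho/2)$, so that $\omega\le\rho^2/4$. Choose $(k,p)$ with $\varphi_{k,p}(t)\le f(y)+\omega/2$, where $t=\|y-\Phi(p)\|$.

If $t\ge\rho/2$, move $y$ a distance $\rho/2$ toward $\Phi(p)$. The coefficient of $t^2$ in $\varphi_{k,p}$ is at least 1, so $\varphi_{k,p}$ falls by at least $\rho^2/4$. This gives (11).

Suppose $t<\rho/2$. If $G(p)<c_*+\rho/2$, take $z=\Phi(p)$ and use (10). Otherwise apply Lemma 3 with $\rho/2$ and take $z=\Phi(p')$. By (7) and (10), $f(z)\le G(p)-\omega\le f(y)-\omega/2$.

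Since $\rho$ may be arbitrarily small, (11) excludes every local minimizer that is not global.

*Evaluation.* Let $f^{(k)}(y)$ be the infimum in (6) over the pairs $(j,p)$ near $y$ with $j\le k$. If $(j,p)$ is near $y$ and $j>k$, then $(k,p)$ is near $y$ too. By (7) and (8), its value exceeds that of $(j,p)$ by at most $C\epsilon_k$. Hence

$$f(y)\le f^{(k)}(y)\le f(y)+C\epsilon_k.$$

We count the entries that determine $f^{(k)}(y)$.

First consider the entries along strategies. Each one whose length lies in $(n_{j-1},n_j]$ is a prefix of $s|n_j$ for some pair $(j,p)$ near $y$. The differences $n_j-n_{j-1}$ are bounded. By Lemma 2, the number of possible words $s|n_j$ is at most $12^{m-1}$ in Cases I and II, and at most $12^{m-1}2^{n_j-mj}$ in Case III. Summing over $j\le k$ gives $O(k)$ entries in Cases I and II. In Case III it gives

$$O\big(2^{(2\alpha D-m)k}\big)=O(\epsilon_k^{-\theta}).$$

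Next consider the entries along targets. In Cases II and III we read all words of all lengths $n$ with $\eta_n>\epsilon_k$. This condition forces $2^n<\log_2(1/\epsilon_k)$ in Case II and $2^n<\epsilon_k^{-\theta}$ in Case III. The counts are therefore $O(k)$ and $O(\epsilon_k^{-\theta})$.

In Case I, let $T$ be the set of words $e|l$, where $(j,p)$ is near $y$, $j\le k$, $e$ is the lane of $p$, and $1\le l\le\lfloor mj/L\rfloor$. Applying Lemma 2 with the least admissible $j$ shows that $T$ has at most $12^{m-1}$ words of each length. So $|T|=O(k)$.

If the target of a lane $e$ of order $n$ must be read, then by (3) the set $T$ contains the $n$ words $e|l$ with $2n<l\le3n$. Each of these words determines $e$, by padding with zeros. Thus the targets to be read have total length at most $|T|$.

Taking $\epsilon_k$ comparable to a small constant multiple of $\epsilon$ gives the stated cost. Finally, the entries read suffice to select a near pair $(j,p)$, $j\le k$, whose value is within $\epsilon_k$ of $f^{(k)}(y)$. Its strategy satisfies (9), by (5) and (7). ■

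If $y$ is any local minimizer of $f$, then by (9) every accumulation point of the named strategies, as $\epsilon\to0$, solves Program 1. Thus even the local solutions of Program 2 map to optimal strategies.

**Corollary 1** *An exact transformation of type $(m,\alpha)$ with $q(\epsilon)=O(\log(1/\epsilon))$ exists if and only if*
$$m\ge2\qquad\text{and}\qquad\beta^m\le4^{-\alpha}.$$
*Otherwise $q(\epsilon)$ must grow at least as a positive power of $1/\epsilon$.*

**Proof.** The second condition is equivalent to $\theta=0$. Apply Theorems 1 and 2. ■

When the second inequality is strict, more is true. The objective extends an encoded total cost, as it does in [5], and the improvement available near a nonoptimal point is polynomially large.

**Theorem 3** *Let $m\ge2$, $0<\alpha\le1$ and $\beta^m<4^{-\alpha}$. For sufficiently large $A$, the transformation of Theorem 2 has the following properties.*

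1. *There is a continuous one-to-one map $x$ from $Z$ into the cube, the same for all problems, with $f(x(s))=c(s)$ for all $s$.*
2. *There are constants $\kappa,\nu>0$ such that, whenever $0<\rho\le1$ and $f(y)\ge c_*+\rho$, some $z$ in the cube within $\rho$ of $y$ has $f(z)\le f(y)-\kappa\rho^\nu$.*

**Proof.** We are in Case I. Here $n(\rho)=O(\log(2/\rho))$ and $\eta_n$ is geometric, so part 2 follows from (11).

For part 1, put $\sigma=\sigma(s,e_0)$ and $x(s)=(U(\sigma),-2,2V(\sigma))$. This map is continuous, and (10) gives $f(x(s))\le c(s)$.

Consider any position $p=(i,s',e',b,\tau)$, with label $\sigma'$, and let $t=\|x(s)-\Phi(p)\|$. If $\sigma'=\sigma$, then $G(p)=c(s)$. Otherwise let $j$ be the first block in which the labels differ. We claim that

$$t\ge\mu\delta_j,\qquad\text{where }\mu=1-\frac3{\lambda-1}>0.$$

If $i=2$ or $\tau>-1$, the second coordinates differ by at least 1. In the remaining case $\Phi(p)=(U(\sigma'),\tau,2V(\sigma'))$, and in some coordinate the expansions first differ at place $j$. That coordinate differs by at least $\delta_j-3\sum_{l>j}\delta_l=\mu\delta_j$. This proves the claim, and it also shows that $x$ is one-to-one.

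The strategies $s$ and $s'$ share their first $n_{j-1}$ decisions, so $|c(s)-c(s')|\le2\epsilon_{j-1}$. We also have $\xi(p)\le\epsilon_{j-1}$. Otherwise $e'$ would have an order $n\ge1$ with $\eta_n>\epsilon_{j-1}$. By (3) it would then agree with $e_0$ in place $2n+1$, where $e'$ has a 1 and $e_0$ has a 0. Hence

$$G(p)\ge c(s)-3\epsilon_{j-1}\ge c(s)-\frac{3\lambda}{\mu}\,t^\alpha.$$

For $A\ge6\lambda/\mu$, (7) now gives $f(x(s))\ge c(s)$. ■

## 5 Discussion

Kiatsupaibul and Smith also passed from global optimization back to infinite horizon optimization, by binary expansion and a telescoping sum. Using their device, we obtain a statement about global optimization alone.

In Definition 1, let the problems be all 1-Lipschitz functions $g:[0,1]^d\to\mathbb R$. Let $c_*=\min g$, and let reading an entry mean evaluating $g$ at a point.

**Theorem 4** *For this class, an exact transformation of type $(m,1)$ with $q(\epsilon)=O(\log(1/\epsilon))$ exists if and only if $m\ge2d$. For $2\le m<2d$, the least possible evaluation cost has order $\epsilon^{-(d-m/2)}$.*

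**Proof.** Map $Z$ onto $[0,1]^d$ by $\pi_i(s)=\sum_{k\ge1}s_{d(k-1)+i}2^{-k}$. For $|w|=n$, put

$$a(w)=g\big(\pi(w0^\infty)\big)-g\big(\pi((w|(n-1))0^\infty)\big).$$

Then $|a(w)|\le2^{-n/d}$ and $c(s)=g(\pi(s))-g(0)$. After a change of unit, this is Program 1 with $\beta=2^{-1/d}$ and $D=d$. Each entry takes two evaluations of $g$. The upper bounds follow from Theorem 2, on restoring the unit and adding $g(0)$.

For the lower bounds, take as sites $N=\lfloor1/(2H)\rfloor^d$ disjoint open balls of radius $H$ in $[0,1]^d$. A well of depth $h\le H$ in the ball with center $z$ is the function $-\max\{0,h-\|\cdot-z\|\}$. A sum of wells at distinct sites is 1-Lipschitz, and an evaluation reads at most one site. Lemma 1 and the last two parts of the proof of Theorem 1 therefore apply unchanged, with $D=d$ and $\alpha=1$. ■

Thus, with a Lipschitz objective and cheap evaluations, removing all spurious local optima costs exactly a doubling of the number of variables.

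Exactness does not make Program 1 easy in the worst case. A single well of depth comparable to $\epsilon$ can be hidden among order $\epsilon^{-D}$ sites, whatever transformation is used. Theorem 3 guarantees a better point in every neighborhood of a nonoptimal point, but finding it may take a long search.

Three questions remain open. For $m=1$, the lower bound of Theorem 1 and the cost of enumeration differ by a factor $(\log(1/\epsilon))^D$. On the boundary $\beta^m=4^{-\alpha}$, our transformation is exact, but we have not proved either conclusion of Theorem 3. Finally, the objectives built here need not be differentiable, and we do not know how many variables a differentiable exact transformation requires.

## References

[1] Alekh Agarwal, Sham M. Kakade, Jason D. Lee, and Gaurav Mahajan. On the theory of policy gradient methods: optimality, approximation, and distribution shift. *Journal of Machine Learning Research*, 22(98):1–76, 2021.

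[2] Jalaj Bhandari and Daniel Russo. Global optimality guarantees for policy gradient methods. *Operations Research*, 72, 2024.

[3] Cedric Josz, Yi Ouyang, Richard Y. Zhang, Javad Lavaei, and Somayeh Sojoudi. A theory on the absence of spurious solutions for nonconvex and nonsmooth optimization. arXiv:1805.08204, 2018.

[4] Kenji Kawaguchi and Leslie P. Kaelbling. Elimination of all bad local minima in deep learning. In *Proceedings of AISTATS*, 2020.

[5] Seksan Kiatsupaibul and Robert L. Smith. Equivalence of infinite horizon optimization problems and global optimization problems. Manuscript, The University of Michigan, August 2002.

[6] Seksan Kiatsupaibul, Robert L. Smith, and Zelda B. Zabinsky. Solving infinite horizon optimization problems through analysis of a one-dimensional global optimization problem. *Journal of Global Optimization*, 2016. doi:10.1007/s10898-016-0423-7.

[7] Eitan Levin, Joe Kileel, and Nicolas Boumal. The effect of smooth parametrizations on nonconvex optimization landscapes. *Mathematical Programming*, 2024. doi:10.1007/s10107-024-02058-3.

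[8] Shiyu Liang, Ruoyu Sun, Jason D. Lee, and R. Srikant. Adding one neuron can eliminate all bad local minima. In *Advances in Neural Information Processing Systems 31*, 2018.

[9] Mamoru Maekawa. A $\sqrt N$ algorithm for mutual exclusion in decentralized systems. *ACM Transactions on Computer Systems*, 3:145–159, 1985.

[10] E. J. McShane. Extension of range of functions. *Bulletin of the American Mathematical Society*, 40:837–842, 1934.

[11] Moni Naor and Avishai Wool. The load, capacity, and availability of quorum systems. *SIAM Journal on Computing*, 27:423–447, 1998.

[12] Jascha Sohl-Dickstein and Kenji Kawaguchi. Eliminating all bad local minima from loss landscapes without even adding an extra unit. arXiv:1901.03909, 2019.

[13] Luca Venturi, Afonso S. Bandeira, and Joan Bruna. Spurious valleys in one-hidden-layer neural network optimization landscapes. *Journal of Machine Learning Research*, 20(133):1–34, 2019.

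[14] Hassler Whitney. Analytic extensions of differentiable functions defined in closed sets. *Transactions of the American Mathematical Society*, 36:63–89, 1934.

[15] Israel Zang and Mordecai Avriel. On functions whose local minima are global. *Journal of Optimization Theory and Applications*, 16:183–190, 1975.
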